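# Spontaneous Label Noise in Routed Stable ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square-summable branch scalings keep the gradients and kernels of a ResNet bounded at any depth. The uniform scaling $1/\sqrt L$ and the decreasing scalings both do so, and Hayou et al. (2021) left the choice between them open. We show that they train differently when the blocks are hard-routed mixtures of experts. With uniform scaling and width $n$, gradient descent has a phase transition at depth $L\asymp\sqrt n$. Below it, training follows the Neural Tangent Kernel and reaches zero loss. Above it, and up to $L=o(n/\log n)$, deterministic full-batch gradient descent converges to a stochastic recursion with fresh Gaussian label noise at every step. Decreasing scalings remove this noise.

## 1 INTRODUCTION

Gradient descent on a wide neural network is described by a linear recursion driven by the Neural Tangent Kernel (NTK) (Jacot et al., 2018; Lee et al., 2019). For residual networks, this description survives at large depth if the branches are rescaled. Hayou et al. (2021) called a ResNet *stable* when its squared scaling factors have bounded sum. They proved that uniform and decreasing scalings both give universal kernels at infinite depth, and asked how the scaling should be chosen. The uniform scaling has since received most of the attention. Its width and depth limits commute at initialization (Hayou and Yang, 2023), and it underlies hyperparameter transfer across depth (Bordelon et al., 2024).

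These results concern continuous blocks. Many large models instead use sparse mixtures of experts, in which a router selects a few sub-blocks for each input (Shazeer et al., 2017). Tran Huu et al. (2026) studied the geometry of the resulting discontinuities, and Ma et al. (2025) observed that changes of route destabilize training. For quantized feedforward networks, Blumenfeld et al. (2019) showed that a jump gives the correlation map infinite slope at $1$. Jiang et al. (2026) derived mean-field training equations for routed ResNets with scaling $1/L$ and a diverging number of experts. We know of no earlier limit theorem for training a routed ResNet with scaling $1/\sqrt L$.

Here we prove such a theorem, for any fixed number of samples and steps, with the input layer, all expert weights and the readout trained.

- With uniform scaling and $L\ll\sqrt n$, the routes never change and gradient descent interpolates the data.
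- With uniform scaling and $L\gg\sqrt n$, the NTK recursion is false. A fixed fraction of the output variance is resampled at each step, however small the fixed learning rate is.
- With decreasing scaling, the NTK recursion holds on both sides of $L=\sqrt n$.

The mechanism is the non-uniqueness of a non-Lipschitz differential equation. The same mechanism separates coinciding particles in rough random flows, where it is known as spontaneous stochasticity (Bernard et al., 1998; Le Jan and Raimond, 2002). In our setting the small perturbation is produced by training itself, so it depends on every weight of the network. Controlling this dependence is the main part of the proof. All proofs are in the Appendix.

## 2 ROUTED RESNET

### 2.1 Setup and Notations

Fix unit vectors $x_1,\dots,x_N\in\mathbb R^d$, no two of them parallel, and labels $Y\in\mathbb R^N$. Each layer has $E$ experts and uses $k$ of them, where $1\le k<E$. Let $\mathcal S$ be the set of $k$-subsets of $[1:E]$. For $r\in\mathbb R^E$, let $\mathrm{top}(r)\in\mathcal S$ index the $k$ largest entries, with a fixed rule for ties. The network is

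$$
\begin{aligned}
&y_0=Wx/\sqrt n,\qquad s_l=\mathrm{top}(R_ly_{l-1}),\\
&y_l=y_{l-1}+\frac{\lambda_l}{n\sqrt k}\sum_{e\in s_l}V_{l,e}\,\phi(U_{l,e}y_{l-1}),\quad l\in[1:L],\\
&f=v\cdot y_L .
\end{aligned}\tag{1}
$$

Here $U_{l,e},V_{l,e}\in\mathbb R^{n\times n}$ and $R_l\in\mathbb R^{E\times n}$, and all weights are initialized iid $\mathcal N(0,1)$. This is the NTK parametrization, written so that $|y_l|$ has order one. The activation $\phi$ is non-constant and $C^3$, with bounded first three derivatives. GELU, SiLU, tanh and the identity are examples.

The **uniform scaling** is $\lambda_l=1/\sqrt L$. A **decreasing scaling** is a fixed positive sequence with $\sum_l\lambda_l^2<\infty$. In both cases we let $n,L\to\infty$ with

$$
n\lambda_*^2/\log n\to\infty,\qquad \lambda_*=\min_{l\le L}\lambda_l .\tag{H}
$$

For the uniform scaling, (H) means $L=o(n/\log n)$. For the scaling $\lambda_l^{-1}=\sqrt l\,\log(l+1)$ of Hayou et al. (2021), it holds when $L=o(n/\log^3n)$.

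We train $\theta=(W,U,V,v)$ by full-batch gradient descent with a fixed step $\eta>0$:

$$
\theta_{t+1}=\theta_t-\eta\sum_i(F_{t,i}-Y_i)\nabla f(x_i;\theta_t),\qquad F_{t,i}=f(x_i;\theta_t).
$$

Routes are recomputed at every step and held fixed during back-propagation. The routers $R_l$ have zero gradient and do not move. No randomness enters after initialization.

### 2.2 Kernels along prescribed routes

Consider finitely many inputs $x^a$, each with prescribed routes $s^a_1,\dots,s^a_L$. Put $O_l^{ab}=|s_l^a\cap s_l^b|/k$. For $z\sim\mathcal N(0,G)$, let

$$\Psi(G)^{ab}=\mathbb E\,\phi(z_a)\phi(z_b),\qquad \Psi'(G)^{ab}=\mathbb E\,\phi'(z_a)\phi'(z_b).$$

With $\circ$ the entrywise product and $Q_0^{ab}=\Theta_0^{ab}=x^a\cdot x^b$, define

$$
\begin{aligned}
Q_l&=Q_{l-1}+\lambda_l^2\,O_l\circ\Psi(Q_{l-1}),\\
\Theta_l&=\Theta_{l-1}+\lambda_l^2\,O_l\circ\big[\Psi(Q_{l-1})+\Psi'(Q_{l-1})\circ(Q_{l-1}+\Theta_{l-1})\big].
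\end{aligned}\tag{2}
$$

At large width, $Q_L$ is the output covariance and $\Theta_L+Q_L$ is the NTK (Proposition A1).

The routers enter through $p(c)=\mathbb E|\mathrm{top}(r)\cap\mathrm{top}(r')|/k$, where $r,r'$ are standard Gaussian vectors with coordinatewise correlation $c$. This function has a cusp at $1$: we have $1-p(c)\asymp\sqrt{1-c}$ (Lemma A2).

## 3 UNIFORM SCALING

### 3.1 Continuous formulation

Write $\Psi(q,Q)$ and $\Psi'(q,Q)$ for the expectations above when both variances equal $q$ and the covariance is $Q$. In the variable $u=l/L$, recursion (2) becomes

$$
\begin{aligned}
&\dot q=\Psi(q,q),\qquad \dot Q=p(Q/q)\,\Psi(q,Q),\\
&\dot\Theta=p(Q/q)\big[\Psi(q,Q)+\Psi'(q,Q)(Q+\Theta)\big],
\end{aligned}\tag{3}
$$

with $q(0)=1$ and $Q(0)=\Theta(0)=c$.

**Lemma 1 (Departing solution).** *For $|c|<1$, system (3) has a unique solution. For $c=1$, it has the solution $Q\equiv q$, and exactly one solution with $Q(u)<q(u)$ for all $u>0$.*

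Call the latter the *departing solution*, and use it to define

$$\nu=q(1)-Q(1)>0 .$$

The constant $\nu$ depends only on $\phi$, $E$ and $k$.

Taking $c=x_i\cdot x_j$, set $Q^\circ_{ij}=Q(1)$ and $\Theta^\circ_{ij}=\Theta(1)+Q(1)$, with the departing solution on the diagonal. Define $Q^\bullet$ and $\Theta^\bullet$ in the same way, but with $Q\equiv q$ on the diagonal. These last two matrices are the usual covariance and NTK, and $Q^\bullet=Q^\circ+\nu I$.

### 3.2 Training dynamics

Which solution governs training depends on the shape of the network.

**Theorem 1 (Phase transition of gradient descent).** *Consider the uniform scaling under (H). Fix $\eta>0$ and $T\ge1$.*

*(i) If $L/\sqrt n\to0$, then $(F_t)_{t\le T}$ converges in law to*

$$F_0\sim\mathcal N(0,Q^\bullet),\qquad F_{t+1}=F_t-\eta\,\Theta^\bullet(F_t-Y).$$

*The matrix $\Theta^\bullet$ is positive definite. If $\eta\|\Theta^\bullet\|<2$, then with probability tending to one, no route of the finite network ever changes and $F_t\to Y$ geometrically.*

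*(ii) If $L/\sqrt n\to\infty$, then $(F_t)_{t\le T}$ converges in law to*

$$
F_t=\bar F_t+\xi_t,\qquad \bar F_{t+1}=\bar F_t-\eta\,\Theta^\circ(\bar F_t+\xi_t-Y),\tag{4}
$$

*where $\bar F_0\sim\mathcal N(0,Q^\circ)$ and $\xi_0,\xi_1,\ldots\sim\mathcal N(0,\nu I)$ are all independent.*

Recursion (4) is kernel gradient descent on the noisy labels $Y-\xi_t$. The two regimes have the same limiting output law and the same limiting NTK at initialization, so neither quantity detects the transition.

**Corollary 1 (Floor on the training loss).** *In regime (ii), for all labels and every $\eta>0$,*

$$\limsup_{n\to\infty}\ \mathbb P\Big(\min_{t\le T}\tfrac1N|F_t-Y|^2\le\nu/2\Big)\le(T+1)\exp(-N/16).$$

In this limit, pushing the training error below $\nu/2$ therefore takes exponentially many steps in the sample size.

The threshold has a simple origin. A gradient step moves the hidden states by order $n^{-1/2}$, so the first route changes after about $\sqrt n$ layers. That change moves the state by order $L^{-1/2}$, which makes further changes more likely. When $L\gg\sqrt n$, the cascade starts at $u=0$ and selects the departing solution.

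This picture does not explain why the noise is centred and independent across steps. The new routes depend on the readout $v$ through the gradient, and could be aligned with it. We show that, up to a small error in total variation, they depend on $v$ only through one matrix taking boundedly many values (Proposition A2). Every value of that matrix gives the same limit.

## 4 DECREASING SCALING

Under a decreasing scaling, routes may still change near layer $\sqrt n$, but the remaining layers carry vanishing variance. Let $\hat\Theta$ be the $N\times N$ NTK matrix of the finite network at initialization.

**Theorem 2 (Noiseless training).** *Consider a decreasing scaling under (H). There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every $t$,*

$$F_t-Y-(I-\eta\hat\Theta)^t(F_0-Y)\to0\quad\text{in probability.}$$

*Moreover, for every $\gamma>0$,*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb P(|F_t-Y|>\gamma)=0 .$$

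For example, take $L=\lfloor n^{3/4}\rfloor$. With $\lambda_l^{-1}=\sqrt l\,\log(l+1)$, the network fits the data to any accuracy in a number of steps independent of $n$. With $\lambda_l^{-1}=\sqrt L$, it obeys (4).

## 5 CONCLUSION

For hard-routed blocks, square summability does not guarantee that gradient descent follows the NTK. The uniform scaling generates label noise once $L\gg\sqrt n$, and decreasing scalings do not. This separates the two scalings of Hayou et al. (2021) for routed networks, although it does not rank them for dense ones. Our proofs use smooth experts, equal gate weights, the NTK parametrization and (H). ReLU experts, learned gates, feature-learning parametrizations and the critical window $L\asymp\sqrt n$ remain open.

# Appendix

## A0 Mathematical preliminaries

Constants $C,c>0$ may depend on the data, $\phi,E,k,\eta,T$ and a bound on $\sum_l\lambda_l^2$. Subscripts indicate further dependence. Inequalities are meant for large $n$, and "w.h.p." means with probability tending to one. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and set

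$$\epsilon=n^{-1/2},\qquad \kappa=\sqrt{L\log n/n},\qquad \tau_{j,l}=\sum_{j<l'\le l}\lambda_{l'}^2 .$$

By (H), $\kappa\to0$ and $\epsilon/\lambda_*\to0$. Also $\sum_l\lambda_l\le C\sqrt L$. We use the Schur product theorem in this form: if $A\succeq\mu I\succeq0$ and $B\succeq0$, then $A\circ B\succeq\mu\min_aB^{aa}\,I$.

**Lemma A1 (Gaussian increments).** *Let $Z_l\in\mathbb R^n$ start from $0$. Suppose that, given the past, its increments are $\mathcal N(0,a_lI/n)$, with $a_l$ determined by the past. Call $A_l=\sum_{j\le l}a_j$ its clock, and fix $b,\gamma>0$. Simultaneously for all $l$ with $A_l\le n$:*

*(i) $|Z_l|^2\le C_b(A_l+n^{-3})$, with probability at least $1-\exp(-bn)$;*

*(ii) $\big||Z_l|^2-A_l\big|\le\gamma A_l+n^{-3}$, with probability at least $1-\exp(-c_\gamma n)$.*

*Proof.* Interpolation by Brownian bridges gives $Z_l=\mathsf B(A_l)/\sqrt n$ for a Brownian motion $\mathsf B$ in $\mathbb R^n$. Cover $[0,n]$ by $[0,n^{-4}]$ and $O(\log n)$ intervals whose endpoints have a fixed ratio close to one. On each, apply the $\chi^2$ tail bound at the left endpoint and Lévy's maximal inequality to the increment. ∎

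For $m$ vectors $w^a$ with Gram matrix $G$, let $\pi_G$ be the law of $(\mathrm{top}(Rw^a))_a$ on $\mathcal S^m$, where $R$ is standard Gaussian. The mean overlap matrix is $\Pi(G)^{ab}=p\big(G^{ab}/\sqrt{G^{aa}G^{bb}}\big)$.

**Lemma A2 (Routing laws).**

*(i) If $|w|\ge1/2$, then $\mathbb P(\mathrm{top}(Rw)\ne\mathrm{top}(Rw'))\le C|w-w'|$.*

*(ii) If $G\succ0$ and $\exp(-r)G\preceq G'\preceq\exp(r)G$, then $|\log(\pi_{G'}/\pi_G)|\le mEr$.*

*(iii) The function $\omega(\chi)=1-p(1-\chi)$ is increasing and concave on $[0,1]$, and $\omega(\chi)\asymp\sqrt\chi$.*

*(iv) If all off-diagonal correlations of $G$ have modulus at most $1-\mu^2$, with $0<\mu\le1$, then $\Pi(G)\succeq c_m\mu I$.*

*Proof.* (i) If the routes differ, some difference of two logits changes sign. Each does so with probability $\angle(w,w')/\pi$.

(ii) The density of the logits under $G'$ is at most $\exp(mEr)$ times their density under $\exp(r)G$. Routes are scale invariant, so $\pi_{G'}\le\exp(mEr)\pi_G$. Now exchange $G$ and $G'$.

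(iii) The Hermite expansion gives $p(c)=\sum_ja_jc^j$ with $a_j\ge0$ and $\sum_ja_j=1$. This gives monotonicity and concavity, and (i) gives the upper bound. The function $\vartheta\mapsto1-p(\cos\vartheta)$ is an expected distance between routes, so it is subadditive. It increases on $[0,\pi/2]$ and equals $1-k/E$ at $\pi/2$. It is therefore at least $(1-k/E)/\lceil\pi/(2\vartheta)\rceil$ on this interval.

(iv) By (iii), $\sum_ja_j\min(1,j\chi)\asymp\sqrt\chi$. Taking $\chi=1/J$ gives $\sum_{j<J}ja_j\le C\sqrt J$. Taking $\chi=1/(bJ)$, with $b$ a large constant, then gives $\sum_{j\ge J}a_j\ge c/\sqrt J$. All entrywise powers of the correlation matrix are positive semidefinite. Those of order $j\ge\mu^{-2}\log(2m)$ dominate $I/2$, by diagonal dominance. Sum over $j$. ∎

**Lemma A3 (Growth of the least eigenvalue).** *Let $(\hat G_l)_{l\le L}$ be adapted positive semidefinite $m\times m$ matrices, with least eigenvalues $\sigma_l^2$. Suppose*

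$$\hat G_{l+1}-\hat G_l\succeq\lambda^2S_{l+1},\qquad0\preceq S_{l+1}\preceq C_0I,\qquad\mathbb E[S_{l+1}\mid\mathcal F_l]\succeq\mu_lI,$$

*with $\mu_l\ge0$ adapted. Then, for $\varsigma\ge\lambda$,*

$$\mathbb E\Big[\sum_{j\le l<L}\mu_l1\{\sigma_l\le\varsigma\}\,\Big|\,\mathcal F_j\Big]\le4m(1+C_0)\,\varsigma^2/\lambda^2 .$$

*Proof.* Put $A=\hat G_l+\varsigma^2I$. The potential $\Phi_l=\varsigma^2\operatorname{tr}A^{-1}$ is non-increasing and lies in $[0,m]$. Since $\lambda^2A^{-1/2}S_{l+1}A^{-1/2}\preceq C_0I$,

$$A^{-1}-(A+\lambda^2S_{l+1})^{-1}\succeq\frac{\lambda^2}{1+C_0}A^{-1}S_{l+1}A^{-1}.$$

If $\sigma_l\le\varsigma$, then $\operatorname{tr}A^{-2}\ge1/(4\varsigma^4)$. The expected decrease of $\Phi$ is then at least $\mu_l\lambda^2/(4(1+C_0)\varsigma^2)$. Sum over $l$. ∎

The next lemma is a discrete form of the Hellinger-process method of Kabanov et al. (1986).

**Lemma A4 (Sequential comparison).** *Let $P,\tilde P$ be laws of a finite sequence. Suppose the initial variable has the same law under both, and the later variables are finitely valued with transition kernels $p_i,\tilde p_i$. Let $H=\sum_i|\sqrt{p_i}-\sqrt{\tilde p_i}|^2$, evaluated along the sequence. For $0<\gamma<1$,*

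$$\mathrm{TV}(P,\tilde P)\le\tilde P(H>\gamma)+2\sqrt\gamma .$$

*Proof.* Let $P^*$ use $p_i$ while the partial sum of $H$, including term $i$, is at most $\gamma$. Afterwards let it use $\tilde p_i$. Under $\tilde P$, the square root of the likelihood ratio of $P^*$, divided by the product of the one-step Hellinger affinities, is a mean-one martingale. That product is at least $1-\gamma/2$. So the affinity of $P^*$ and $\tilde P$ is at least $1-\gamma/2$, and $\mathrm{TV}(P^*,\tilde P)\le\sqrt\gamma$.

Since $P=P^*$ on $\{H\le\gamma\}$, we also have $\mathrm{TV}(P,P^*)\le P^*(H>\gamma)\le\tilde P(H>\gamma)+\sqrt\gamma$. ∎

## A1 Networks with prescribed routes

A *pass* is a pair $a=(t,i)$, consisting of a step $t\le T$ and a sample $i$. It has input $x^a=x_i$ and label $Y^a=Y_i$. There are $m=N(T+1)$ passes. Write $b\prec a$ if $b$ belongs to an earlier step than $a$.

A *table* $\mathbf s=(s_l^a)$ prescribes all routes, and $\mathbf s_l\in\mathcal S^m$ is its row at layer $l$. A table defines smooth maps $y_l^a(\theta)$ and $f^a(\theta)$, and backward vectors $g_l^a(\theta)=\nabla_{y_l}f^a(\theta)$. We omit the argument when $\theta=\theta_0$. The derivative in $\theta$ is denoted by $\partial$.

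Let $G_l$ be the Gram matrix of $(y_l^a)_a$, and $\mathrm{pr}_l$ the orthogonal projection onto their span. Put $X^a=f^a(\theta_0)$ and $\hat\Theta^{ab}=\nabla f^a\cdot\nabla f^b$. Define

$$
\hat S_l^{ab}=\frac1{nk}\sum_{e\in s_l^a\cap s_l^b}\phi(U_{l,e}y_{l-1}^a)\cdot\phi(U_{l,e}y_{l-1}^b),\qquad
\hat G_l=Q_0+\sum_{j\le l}\lambda_j^2\hat S_j .
$$

We supplement (2) with

$$B_l=B_{l-1}+\lambda_l^2\,O_l\circ\Psi'(Q_{l-1})\circ B_{l-1},\qquad B_0^{ab}=1 .$$

The matrices $Q_l,\Theta_l,B_l$ are positive semidefinite, non-decreasing in $l$, and bounded uniformly over tables.

Let $\mathcal F_l$ be generated by $W$ and $(\mathbf s_j,U_j,V_j)_{j\le l}$. A random table is *adapted* if the law of $\mathbf s_l$, given $\theta_0$ and the earlier rows, is $\mathcal F_{l-1}$-measurable. In that case $(U_l,V_l)$ is independent of $(\mathcal F_{l-1},\mathbf s_l)$, and $v$ is independent of $\mathcal F_L$. In particular $X\sim\mathcal N(0,G_L)$ given $\mathcal F_L$.

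**Proposition A1 (Adapted tables).** *For an adapted table, the following statements hold.*

*(a) W.h.p., for all $l$, we have $\hat G_l\preceq CI$ and $\frac12\hat G_l-n^{-2}I\preceq G_l\preceq CI$.*

*(b) The quantities $\max_l\|G_l-Q_l\|$, $\|\hat\Theta-\Theta_L-Q_L\|$ and $g_0^a\cdot g_0^b/n-B_L^{ab}$ tend to zero in probability.*

*(c) For fixed $K$, w.h.p., for all $|\theta-\theta_0|\le K$, all $j\le l$ and all $a,b$,*

$$\|\partial y_l^a(\theta)\|\le C\epsilon,\qquad\|\partial(y_l^a-y_j^a)(\theta)\|\le C\epsilon\sqrt{\tau_{j,l}},\tag{A1}$$

$$\epsilon|g_l^a(\theta)-g_l^a|+|\nabla f^a(\theta)-\nabla f^a|\le C_K\kappa,\tag{A2}$$

$$|\mathrm{pr}_l\,\partial y_l^a(\theta)\nabla f^b|\le C_K\kappa\epsilon .\tag{A3}$$

*Proof.* W.h.p., $|v|\le2\sqrt n$ and all expert matrices have norm at most $3\sqrt n$. At each layer we reveal $\mathbf s_l$ and $U_l$ before $V_l$. We drop the pass index when possible, and write $z_{l,e}=U_{l,e}y_{l-1}$.

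**Step 1: states.** For $\alpha\in\mathbb R^m$, Lemma A1 applies to $\sum_a\alpha_ay_l^a$ with clock $\alpha^\top\hat G_l\alpha$, counting the input layer as the first increment. Since $\hat S_l^{aa}\le C(1+|y_{l-1}^a|^2)$, Lemma A1(i) and Grönwall's inequality bound the states and the clocks. Applying Lemma A1(ii) on an $n^{-3}$-net of unit vectors $\alpha$ gives, for each fixed $\gamma$, w.h.p.,

$$(1-\gamma)\hat G_l-n^{-2}I\preceq G_l\preceq(1+\gamma)\hat G_l+n^{-2}I\quad\text{for all }l.\tag{A4}$$

This proves (a).

**Step 2: Jacobians at initialization.** Let

$$M_l=\frac1{n\sqrt k}\sum_{e\in s_l}V_{l,e}\operatorname{diag}(\phi'(z_{l,e}))U_{l,e},\qquad J_{j,l}=(I+\lambda_lM_l)\cdots(I+\lambda_{j+1}M_{j+1}).$$

For a fixed unit vector $w$, the process $J_{j,l}w-w$ has Gaussian increments, with $a_l\le C\lambda_l^2|J_{j,l-1}w|^2$. Use Lemma A1(i), Grönwall's inequality, and a union bound over $j$ and a $\frac12$-net of size $5^n$. This gives, w.h.p.,

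$$\|J_{j,l}-I\|\le C\sqrt{\tau_{j,l}}\quad\text{for all }j\le l.\tag{A5}$$

We also claim that w.h.p., for every array $r=(r_{l,e})$ of vectors in $\mathbb R^n$,

$$\max_l\Big|\epsilon\sum_{j\le l}\sum_eJ_{j,l}V_{j,e}r_{j,e}\Big|\le C\Big(|r|+\sqrt{\log n/n}\;|r|_1\Big).\tag{A6}$$

For a fixed unit $r$, the sum $Z_l$ on the left has Gaussian increments with $a_l\le C(\lambda_l^2|Z_{l-1}|^2+|r_l|^2)$. It is therefore bounded by $C_b$ outside probability $\exp(-bn)$. Unit arrays with at most $n_0=\lceil n/\log n\rceil$ nonzero coordinates have a $\frac12$-net, taken support by support, of size $\exp(Cn)$. So the left side is at most $C|r|$ for all such sparse arrays.

For general $r$, sort the coordinates by modulus and split them into blocks of size $n_0$, as in Candès et al. (2006). The Euclidean norms of the blocks sum to at most $|r|+|r|_1/\sqrt{n_0}$. This proves (A6).

**Step 3: Jacobians in the ball.** Let $|\theta-\theta_0|\le K$, and suppose provisionally that $\max_l|y_l(\theta)-y_l|\le K'\epsilon$. Then $|z_{l,e}(\theta)-z_{l,e}|\le C(K+K')$. Thus $d_{l,e}=\phi'(z_{l,e}(\theta))-\phi'(z_{l,e})$ satisfies $|d_{l,e}|_\infty\le C$ and $|d_{l,e}|\le C(K+K')$. In operator norm,

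$$M_l(\theta)-M_l=\frac1{n\sqrt k}\sum_{e\in s_l}V_{l,e}\operatorname{diag}(d_{l,e})U_{l,e}+O(K\epsilon).\tag{A7}$$

For a unit vector $w$, put $w_l=J_{j,l}(\theta)w$. Variation of constants gives

$$w_l-J_{j,l}w=\sum_{j<l'\le l}\lambda_{l'}J_{l',l}\,(M_{l'}(\theta)-M_{l'})\,w_{l'-1}.$$

Apply (A6), on these layers, to $r_{l,e}=\lambda_l(nk)^{-1/2}1\{e\in s_l\}\,d_{l,e}\circ U_{l,e}w_{l-1}$. We have $|r_{l,e}|\le C\lambda_l|w_{l-1}|$ and $|r_{l,e}|_1\le C(K+K')\lambda_l|w_{l-1}|$. By Cauchy–Schwarz,

$$|w_l-J_{j,l}w|\le C\big(1+(K+K')\kappa\big)\Big(\sum_{j<l'\le l}\lambda_{l'}^2|w_{l'-1}|^2\Big)^{1/2}.$$

Since $\kappa\to0$, Grönwall's inequality extends (A5) to $\theta$, with a constant independent of $K$ and $K'$.

The derivative of layer $l$ in its own parameters has norm at most $C\lambda_l\epsilon$, and that of the input layer has norm $\epsilon$. The chain rule and Cauchy–Schwarz now give (A1), with a constant $C_1$ independent of $K$ and $K'$. Take $K'=C_1K+1$. By continuity along rays from $\theta_0$, the provisional bound never fails in the ball.

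**Step 4: linearization.** As in Liu et al. (2020), we use a sup-norm bound on the backward vectors. Given $\mathcal F_L$, each coordinate of $V_{l,e}^\top g_l=V_{l,e}^\top J_{l,L}^\top v$ is centred Gaussian with variance at most $Cn$. So w.h.p. all of them are $O(\sqrt{n\log n})$. By (A7), $|(M_l(\theta)-M_l)^\top g_l|\le C_K\sqrt{\log n}$. Hence

$$g_j(\theta)-g_j=J_{j,L}(\theta)^\top(v(\theta)-v)+\sum_{l>j}\lambda_lJ_{j,l-1}(\theta)^\top(M_l(\theta)-M_l)^\top g_l$$

has norm at most $C_K\sqrt{L\log n}$. The blocks of $\nabla f$ are $y_L$, $\epsilon g_0x^\top$ and, for $e\in s_l$,

$$\frac{\lambda_l}{n\sqrt k}\,g_l\,\phi(z_{l,e})^\top,\qquad\frac{\lambda_l}{n\sqrt k}\,\big(\phi'(z_{l,e})\circ V_{l,e}^\top g_l\big)\,y_{l-1}^\top .$$

By the preceding bounds, the first two blocks change by at most $C_K\kappa$, and the others by at most $C_K\lambda_l\kappa$. This proves (A2).

Next, the derivative $\dot y_l$ in a direction $\dot\theta$ satisfies

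$$\dot y_l=\dot y_{l-1}+\frac{\lambda_l}{n\sqrt k}\sum_{e\in s_l}\big[\dot V_{l,e}\phi(z_{l,e})+V_{l,e}(\phi'(z_{l,e})\circ\dot z_{l,e})\big],\tag{A8}$$

where $\dot z_{l,e}=U_{l,e}\dot y_{l-1}+\dot U_{l,e}y_{l-1}$. Take $\dot\theta=\nabla f^b$. It has bounded norm, and apart from its readout block it equals $(\partial y_L^b)^\top v$. Given $\mathcal F_L$, each coordinate of $\dot z_{l,e}$ is then centred Gaussian with variance $O(1/n)$. Likewise $\mathrm{pr}_l\dot y_l$ is centred Gaussian in at most $m$ dimensions, with covariance $O(n^{-2})$. So w.h.p., uniformly in $l$,

$$|\dot z_{l,e}|_\infty\le C\sqrt{\log n/n},\qquad|\mathrm{pr}_l\dot y_l|\le C\sqrt{\log n}/n .$$

Subtract (A8) at $\theta_0$ from (A8) at $\theta$. The difference is propagated by $I+\lambda_lM_l(\theta)$. Inside the bracket, its forcing is $V_{l,e}(d_{l,e}\circ\dot z_{l,e})$ plus terms of norm $O_K(1)$. The forcing at layer $l$ is thus at most $C_K\lambda_l\sqrt{\log n}/n$. Summing gives $|\dot y_l(\theta)-\dot y_l|\le C_K\kappa\epsilon$, which proves (A3).

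**Step 5: kernels.** Now let $\dot\theta$ be an independent standard Gaussian, revealed layer by layer. By (A8), Step 1 applies to the $2m$ vectors $(y_l^a,\dot y_l^a)$. By (A4), their Gram matrix is within $o(1)$ of their clock matrix, uniformly in $l$.

Each clock increment is $\lambda_l^2$ times an average of $n$ conditionally iid terms. Their variance is bounded while the vectors are bounded. Replacing the averages by their conditional means therefore costs $o(1)$ in total, in probability. These means are Gaussian expectations of $C^2$ functions with polynomially bounded derivatives. By Gaussian interpolation, they are Lipschitz in the Gram matrix on bounded sets.

Grönwall's inequality reduces the Gram matrix to the recursion of the means. In that recursion, the block between $y$ and $\dot y$ starts at zero and stays zero, because the coordinates of $\dot z$ are then centred and independent of those of $z$. The two diagonal blocks follow (2). Hence $\max_l\|G_l-Q_l\|\to0$ and $\dot y_L^a\cdot\dot y_L^b-\Theta_L^{ab}\to0$.

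Put $A_a=\partial y_L^a$. Then

$$\hat\Theta^{ab}-G_L^{ab}=v^\top A_aA_b^\top v,\qquad\dot y_L^a\cdot\dot y_L^b=\dot\theta^\top A_b^\top A_a\dot\theta .$$

The two matrices have the same trace, rank at most $n$ and norm $O(1/n)$. Given $\mathcal F_L$, the two quadratic forms therefore have the same mean and variance $O(1/n)$. This proves the claim on $\hat\Theta$.

For $B_L$, repeat the argument with $\dot U=\dot V=0$ and a common $\dot y_0^a\sim\mathcal N(0,I/n)$, using $A_a=\epsilon J^a_{0,L}$. ∎

Any table defines a gradient descent $(\theta_t)$ that uses its routes. For $a=(t,i)$, define the residual and the displacement

$$\rho^a=f^a(\theta_t)-Y^a,\qquad\delta_l^a=y_l^a(\theta_t)-y_l^a(\theta_0).$$

Suppose the table is adapted. On $\{|X|_\infty\le K\}$, induction on $t$ with (A2) gives, w.h.p., $|\theta_t-\theta_0|\le C_K$ and

$$\theta_t-\theta_0=-\eta\sum_{b\prec a}\rho^b\nabla f^b+O_K(\kappa).$$

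Integrating (A1)–(A3) along the segment from $\theta_0$ to $\theta_t$ yields

$$\rho^a=X^a-Y^a-\eta\sum_{b\prec a}\hat\Theta^{ab}\rho^b+O_K(\kappa),\tag{A9}$$

$$|\delta_l^a|\le C_K\epsilon,\qquad|\delta_l^a-\delta_j^a|\le C_K\epsilon\sqrt{\tau_{j,l}},\qquad|\mathrm{pr}_l\delta_l^a|\le C_K\kappa\epsilon .\tag{A10}$$

## A2 Decoupling the routes from the readout

The table produced by training is not adapted. We now compare it with tables that are. This section covers two cases:

- the uniform scaling with $L/\sqrt n\to\infty$, where we set $j_0=0$;
- a decreasing scaling, where we set $j_0=\min(L,\lfloor n^{1/4}\rfloor)$.

In both cases $\epsilon j_0\to0$, and $\tau_{j_0,l}\to0$ uniformly over $l=O(\sqrt n)$.

### A2.1 Three laws on tables

**The true law.** Let $P$ be the law of $(\theta_0,\mathbf s)$ under actual training. For a prescribed table, let $G_l'$ be the Gram matrix of $(y_l^a+\delta_l^a)_a$. It does not involve the routers. The table occurs exactly when every router returns the prescribed routes on these vectors. The routers are independent, so

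$$P(\mathbf s\mid\theta_0)=\prod_l\pi_{G'_{l-1}}(\mathbf s_l).\tag{A11}$$

Order the routes first by step and then by layer. The block of $G'_{l-1}$ for steps $\le t$ is determined before the routes $(t,l)$ are drawn. Formula (A11) therefore factors into transition kernels. The kernel at $(t,l)$ is the law, under $\pi_{G'_{l-1}}$, of the step-$t$ entries of $\mathbf s_l$ given its entries from earlier steps.

**Adapted laws.** For a deterministic $m\times m$ matrix $D\succ0$, set

$$P_D(\mathbf s\mid\theta_0)=\prod_l\pi_{G_{l-1}+D/n}(\mathbf s_l).$$

This table is adapted. The matrix $G_l+D/n$ is the Gram matrix of the vectors $(y_l^a,\epsilon d^a)$, where $d^a$ are the columns of $D^{1/2}$.

Two passes with the same input have the same state until their routes differ. By Lemma A2(i), their routes first differ with probability $O_D(\epsilon)$ per layer. So under $P_D$, w.h.p.,

$$\text{passes with the same input share their first }j_0\text{ routes.}\tag{A12}$$

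**The intermediate law.** Let $\Delta$ be the Gram matrix of the vectors

$$\sqrt n\,\big(y_{j_0}^{(0,i)}(\theta_t)-y_{j_0}^{(0,i)}(\theta_0)\big),\qquad a=(t,i).$$

On the event (A12), these vectors equal $\sqrt n\,\delta^a_{j_0}$. For $h\in(0,1)$, obtain $[\Delta]$ by rounding each entry to the nearest multiple of $h$ and adding $mhI$. Then

$$\Delta+\tfrac12mhI\preceq[\Delta]\preceq\Delta+\tfrac32mhI .$$

Define

$$\tilde P_h(\mathbf s\mid\theta_0)=\prod_l\pi_{G_{l-1}+[\Delta]/n}(\mathbf s_l).$$

The block of $[\Delta]$ for steps $\le t$ is determined by the steps before $t$. This product therefore factors into transition kernels just as (A11) does, and defines a probability law. By construction,

$$\tilde P_h=\sum_D1\{[\Delta]=D\}\,P_D .\tag{A13}$$

**Lemma A5 (Transfer).** *Fix $h$. Events that hold w.h.p. under every $P_D$ hold w.h.p. under $\tilde P_h$.*

*Proof.* By (A13), it suffices to show that $\Delta$ is tight under $\tilde P_h$. Its step-$0$ block is zero. Suppose its block for steps $\le t$ is tight. Outside an event of small probability, the law of $\theta_0$ and these steps is then bounded by a finite sum of marginals of laws $P_D$. The next block is a function of these variables. It is tight under each $P_D$, by (A1) and the tightness of $\theta_{t+1}-\theta_0$. Induction completes the proof. ∎

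### A2.2 Separation of the passes

Let $\sigma_l^2=\lambda_{\min}(\hat G_l)$, which is non-decreasing in $l$. Define

$$\mathrm{sep}(D)=\min\{D^{aa}+D^{bb}-2D^{ab}:a\ne b,\ x^a=x^b\}.$$

Under $P_D$, put $\Lambda_l=1/\pi_{G_{l-1}+D/n}(\mathbf s_l)$. Then $\mathbb E[\Lambda_l\mid\mathcal F_{l-1}]=|\mathcal S|^m$.

**Lemma A6 (Cascade of route changes).** *Suppose $\|D\|\le K$ and $\mathrm{sep}(D)\ge1/K$. Under $P_D$ there is an event $\mathcal A$, of probability tending to one, such that:*

*(i) $P_D(\mathcal A,\ \sigma_l\le\lambda_*)\le2\exp(-c_Kl/\sqrt n)$ for $l<L$;*

*(ii) $\mathbb E\big[1_{\mathcal A}\,\#\{l<L:\sigma_l\le\varsigma\}\big]\le C_K(\sqrt n+\varsigma\lambda_*^{-2})$ for $\varsigma>0$;*

*(iii) $\mathbb E\big[1_{\mathcal A}\sum_l\Lambda_l\sigma_{l-1}^{-1}1\{\sigma_{l-1}>\lambda_*\}\big]\le C_K\lambda_*^{-2}\log n$.*

*Proof.* Let $\zeta$ be the first layer at which a bound in Proposition A1(a) fails, capped at $L$. Let $\mathcal A=\{\zeta=L\}$.

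For $l<\zeta$, consider a $2\times2$ principal block of $G_l+D/n$. Its least eigenvalue is at least $\sigma_l^2/2-n^{-2}$. We check that it is also at least $c_K/n$. For distinct inputs, this follows from $\hat G_l\succeq Q_0$. For equal inputs, the quadratic form at a unit vector $\alpha$ is at least

$$\tfrac12(\alpha_1+\alpha_2)^2-n^{-2}+\tfrac1n\big|\alpha_1(d^a-d^b)+(\alpha_1+\alpha_2)d^b\big|^2 .$$

The last term is at least $c_K/n$ when $|\alpha_1+\alpha_2|$ is below a small constant depending on $K$. Otherwise the first term suffices.

Lemma A2(iv) and the Schur product theorem now give

$$\mathbb E[\hat S_{l+1}\mid\mathcal F_l]=\Pi(G_l+D/n)\circ\Psi(G_l)\succeq c_K\max(\epsilon,\sigma_l)\,I .$$

Let $S_{l+1}=\hat S_{l+1}1\{l<\zeta,\ \max_e\|U_{l+1,e}\|\le3\sqrt n\}$, which is bounded. On $\{l<\zeta\}$, the truncation changes the conditional mean by an exponentially small amount. Lemma A3 gives, for $\varsigma\ge\lambda_*$,

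$$\mathbb E\Big[\sum_{j\le l<\zeta}\max(\epsilon,\sigma_l)1\{\sigma_l\le\varsigma\}\,\Big|\,\mathcal F_j\Big]\le C_K\varsigma^2/\lambda_*^2 .$$

Take $\varsigma=\lambda_*$. From any layer, the expected remaining time until $\sigma_l>\lambda_*$ or $l=\zeta$ is at most $C_K\sqrt n$. Markov's inequality on successive blocks of $\lceil2C_K\sqrt n\rceil$ layers proves (i).

For $\varsigma=2\lambda_*,4\lambda_*,\dots$, the expected number of layers before $\zeta$ with $\varsigma/2<\sigma_l\le\varsigma$ is at most $C_K\varsigma/\lambda_*^2$. Summing over these scales proves (ii). Only $O(\log n)$ scales occur, so conditioning each $\Lambda_l$ on $\mathcal F_{l-1}$ proves (iii). ∎

### A2.3 Comparison with the true law

Let $\mathcal B_K=\{|X|_\infty>K\}\cup\{\mathrm{sep}(\Delta)<1/K\}$.

**Proposition A2 (Decoupling).** *For every $K$ and $h\in(0,1)$,*

$$\limsup_n\mathrm{TV}(P,\tilde P_h)\le\limsup_n\tilde P_h(\mathcal B_K)+C_Kh^{1/16}.$$

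*Proof.* We apply Lemma A4 in the order described above. Along a table, write $\pi_l=\pi_{G'_{l-1}}$ and $\tilde\pi_l=\pi_{G_{l-1}+[\Delta]/n}$, and put

$$\beta_l=|\pi_l-\tilde\pi_l|_1,\qquad r_l=\max|\log(\pi_l/\tilde\pi_l)|,\qquad\Lambda_l=1/\tilde\pi_l(\mathbf s_l).$$

The two kernels at $(t,l)$ are obtained by conditioning on an event of $\tilde\pi_l$-probability at least $1/\Lambda_l$. Their $\ell^1$ distance is thus at most $2\Lambda_l\beta_l$, and their log-ratio is at most $2r_l$ in modulus. Since $(\sqrt p-\sqrt q)^2\le|p-q|\min(1,|\log(p/q)|)$,

$$H\le C\sum_l\Lambda_l\beta_l\min(1,r_l).\tag{A14}$$

The variable $\Lambda_l$ is the product over $t$ of the reciprocal transition probabilities at $(t,l)$. By the tower property, its $\tilde P_h$-mean is $|\mathcal S|^m$.

Work under $\tilde P_h$ and outside $\mathcal B_K$. By Lemma A5, we may assume Proposition A1(a), (A10) and (A12). Then $[\Delta]$ lies in a deterministic set $\mathcal D$ of at most $C_Kh^{-m^2}$ matrices. Each has norm at most $C_K$ and separation at least $1/K$. By Lemma A2(i), $\beta_l\le C_K\epsilon$ for every $l$. Put $j_1=\lceil h^{-1/4}\sqrt n\rceil$ and split (A14) into three ranges.

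*Layers $l\le j_0$.* Their contribution is bounded by a variable of mean $C_K\epsilon j_0$, which tends to zero.

*Layers $j_0<l\le j_1$.* Replace each $\delta_{l-1}^a$ by $(I-\mathrm{pr}_{l-1})\delta_{l-1}^a$. By (A10), this moves it by $o(\epsilon)$. The Gram matrix of the perturbed states becomes $G_{l-1}+\Delta_l/n$, where $\Delta_l\succeq0$. Since $\tau_{j_0,l-1}\to0$, (A10) also gives $\Delta_l=\Delta+o(1)$, uniformly in $l$. Hence

$$\|\Delta_l^{1/2}-[\Delta]^{1/2}\|\le\|\Delta_l-[\Delta]\|^{1/2}\le C\sqrt h .$$

Applying Lemma A2(i) to both replacements gives $\beta_l\le C\sqrt h\,\epsilon$. This range is therefore bounded by a variable of mean at most $Ch^{1/4}$.

*Layers $l>j_1$.* By (A13) and Lemma A6(i), all these layers satisfy $\sigma_{l-1}>\lambda_*$, outside probability

$$C_Kh^{-m^2}\exp(-c_Kh^{-1/4})+o(1).$$

For such a layer, $|\sum_a\alpha_ay_{l-1}^a|\ge\sigma_{l-1}|\alpha|/2$ for all $\alpha$. Each of the two perturbations changes this norm by at most $C_K\epsilon|\alpha|$. Since $\epsilon/\lambda_*\to0$, Lemma A2(ii) gives $r_l\le C_K\epsilon/\sigma_{l-1}$. This range thus contributes at most $C_Kn^{-1}\sum_l\Lambda_l/\sigma_{l-1}$. By Lemma A6(iii) and (H), that tends to zero in probability for each of the finitely many $D\in\mathcal D$.

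Markov's inequality now gives

$$\tilde P_h(H>h^{1/8})\le\tilde P_h(\mathcal B_K)+C_Kh^{1/8}+o(1).$$

Lemma A4 with $\gamma=h^{1/8}$ completes the proof. ∎

## A3 Uniform scaling

### A3.1 Proof of Lemma 1

Since $|\dot Q|\le\dot q$, both $q+Q$ and $q-Q$ are non-decreasing. The vector field is locally Lipschitz where $|Q|<q$, which settles the case $|c|<1$. The equation for $\Theta$ is linear once $Q$ is known.

For $c=1$, put $\chi=q-Q$. Then

$$\dot\chi=\mathcal H(u,\chi):=\Psi(q,q)-p(1-\chi/q)\,\Psi(q,q-\chi)=\Psi(q,q)\,\omega(\chi/q)+O(\chi).$$

By Lemma A2(iii), $\omega(\chi)/q\le\omega(\chi/q)\le\omega(\chi)$ and $\omega(\chi)\asymp\sqrt\chi$. So, as $(u,\chi)\to0$,

$$\mathcal H(u,\chi)=\Psi(1,1)\,\omega(\chi)\,(1+o(1)).\tag{A15}$$

Solutions with $c<1$ therefore have $\sqrt{\chi(u)}\ge c'u$ for small $u$, uniformly as $c\uparrow1$. A limit point, given by Arzelà–Ascoli, is a departing solution.

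Two distinct departing solutions cannot meet at a positive time, so suppose $\chi_1<\chi_2$ on $(0,1]$. By (A15), both satisfy

$$\int_0^{\chi_i(u)}\frac{d\chi}{\omega(\chi)}=\Psi(1,1)\,u+o(u).$$

Thus $\sqrt{\chi_1}\asymp u$ and $\sqrt{\chi_2}-\sqrt{\chi_1}=o(u)$, so $\chi_2/\chi_1\to1$ as $u\to0$.

On the other hand, $c\mapsto p(c)\Psi(q,qc)$ has nonnegative Taylor coefficients. Hence $\mathcal H(u,\cdot)$ is concave on $[0,q]$ and vanishes at $0$, so $\mathcal H(u,\chi)/\chi$ is non-increasing in $\chi$. It follows that $\chi_2/\chi_1$ is non-increasing for small $u$. It is then at most $1$, a contradiction. ∎

### A3.2 Proof of Theorem 1(ii)

**The limit under $P_D$.** Fix $D\succ0$. The interpolated paths $u\mapsto(Q_{uL},\Theta_{uL},B_{uL})$ are uniformly Lipschitz, hence tight. By Proposition A1(b), uniformly in $l$,

$$\mathbb E[O_l\mid\mathcal F_{l-1}]=\Pi(G_{l-1}+D/n)=\Pi(Q_{l-1})+o_P(1).$$

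Replacing $O_l$ by its conditional mean leaves martingales of size $O_P(L^{-1/2})$. Every limit path therefore solves (3) entrywise, with the diagonal of $Q$ equal to $q$. It also solves $\dot B=\Pi(Q)\circ\Psi'(Q)\circ B$.

Lemma A6(ii) and the monotonicity of $\sigma_l$ give

$$P_D(\sigma_{\lfloor uL\rfloor}\le\varsigma)\le C_D\frac{\sqrt n+\varsigma L}{uL}+o(1).$$

Since $L/\sqrt n\to\infty$, the limit $Q(u)$ is almost surely positive definite for every $u>0$. Two different passes with the same input thus follow the departing solution. By Lemma 1, the limit is deterministic and does not depend on $D$. For $a=(t,i)$ and $b=(t',i')$,

$$G_L^{ab}\to Q^\circ_{ii'}+\nu1\{a=b\},\qquad\hat\Theta^{ab}\to\Theta^\circ_{ii'}\quad(a\ne b).$$

The first limit is positive semidefinite for every $T$, which forces $Q^\circ\succeq0$. As $X$ is conditionally Gaussian, it converges in law to $(\bar F_0+\xi_t)_{t\le T}$. Equation (A9) then gives (4).

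Next we identify $\Delta$. The update of $W$ gives

$$\delta_0^a=-\frac\eta n\sum_{b\prec a}\rho^b\,(x^a\cdot x^b)\,g_0^b(\theta_{t(b)}),$$

where $t(b)$ is the step of $b$. By (A2) and Proposition A1(b),

$$\Delta^{aa'}=\eta^2\sum_{b\prec a,\ b'\prec a'}\rho^b\rho^{b'}(x^a\cdot x^b)(x^{a'}\cdot x^{b'})\,B^{bb'}(1)+o_P(1).$$

So $(X,F,\Delta)$ has a limit law $(X^\infty,F^\infty,\Delta^\infty)$ that is the same for every $D$.

For $u>0$, Lemma A2(iv) gives $\Pi(Q(u))\succ0$. Also $\Psi'(Q)\circ B$ has positive diagonal, because $\phi$ is non-constant. Hence $B(1)\succ0$. The separation between passes $(t,i)$ and $(t',i)$, with $t<t'$, is therefore at least $c(F^\infty_{t,i}-Y_i)^2$ in the limit. The variable $F^\infty_{t,i}$ has a density, so $\mathrm{sep}(\Delta^\infty)>0$ almost surely.

**The limit under $\tilde P_h$.** For all but countably many $h$, no entry of $\Delta^\infty$ has an atom at a rounding boundary. Fix such an $h$ and a continuous function $\varphi$ with values in $[0,1]$. By (A13) and Fatou's lemma,

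$$
\begin{aligned}
\liminf_n\tilde{\mathbb E}_h\,\varphi(X,F,\Delta)&\ge\sum_D\mathbb E\big[\varphi(X^\infty,F^\infty,\Delta^\infty)1\{[\Delta^\infty]=D\}\big]\\
&=\mathbb E\,\varphi(X^\infty,F^\infty,\Delta^\infty).
\end{aligned}
$$

The same holds for $1-\varphi$, so $\tilde P_h$ has the same limit law. In particular, $\limsup_n\tilde P_h(\mathcal B_K)$ has a bound that is independent of $h$ and tends to zero as $K\to\infty$.

**The limit under $P$.** Apply Proposition A2, let $h\to0$, and then let $K\to\infty$. ∎

### A3.3 Proof of Theorem 1(i)

The true table of step $0$ is adapted, with transition laws $\pi_{G_{l-1}}$. The first argument of Section A3.2 applies to its $N$ passes. No use of Lemma A6 is needed, since $|x_i\cdot x_j|<1$ for $i\ne j$. It gives $G_L\to Q^\bullet$ and $\hat\Theta\to\Theta^\bullet$. By Lemma A2(iv),

$$\Theta^\bullet\succeq Q^\bullet\succeq\int_0^1\Pi(Q(u))\circ\Psi(Q(u))\,du\succ0 .$$

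First run gradient descent with the routes frozen at their initial values. By (A9), this process has the claimed limit.

Suppose also that $\varrho=\|I-\eta\Theta^\bullet\|<1$. By (A2), each step that stays in a fixed ball multiplies the residual by $I-\eta\Theta^\bullet+o(1)$, uniformly in $t$. The residual then contracts by a factor $(1+\varrho)/2$, and the total path length is at most $C|F_0-Y|/(1-\varrho)$. Choosing a larger radius shows, by induction, that the path stays in the ball forever.

Let $\mathcal G$ be the event that the frozen path has length at most $K$, and that Proposition A1(a) and (A1) hold. The horizon is $T$, or infinity when $\varrho<1$. For large $K$, the limiting probability of $\mathcal G$ is arbitrarily close to one.

Fix $(\theta_0,\mathbf s)\in\mathcal G$. Each hidden state travels a total distance at most $CK\epsilon$. Apply Lemma A2(i) to consecutive steps. It shows that $R_l$ returns $\mathbf s_l$ at every step with probability at least $\pi_{G_{l-1}}(\mathbf s_l)-CK\epsilon$. Put $\Lambda_l=1/\pi_{G_{l-1}}(\mathbf s_l)$, whose mean is at most $|\mathcal S|^N$. Multiplying over layers and summing over tables,

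$$\mathbb P(\mathcal G,\ \text{no route changes})\ge\mathbb E\Big[1_{\mathcal G}\prod_l(1-CK\epsilon\Lambda_l)_+\Big]\ge\mathbb P(\mathcal G)-CK\epsilon L .$$

Since $\epsilon L\to0$, the true and frozen processes coincide w.h.p. ∎

### A3.4 Proof of Corollary 1

In (4), $\xi_t$ is independent of $\bar F_t$. A noncentral $\chi^2$ variable stochastically dominates a central one. Each step therefore has loss at most $\nu/2$ with probability at most $\mathbb P(\chi_N^2\le N/2)\le\exp(-N/16)$. Take a union bound over $t$ and apply the portmanteau theorem. ∎

## A4 Decreasing scaling

### Proof of Theorem 2

In this section, matrices without pass indices are the $N\times N$ blocks of step $0$, and $\rho_t=F_t-Y$. Choose $\eta_0$ so that $\eta_0\|\Theta_L+Q_L\|\le1/2$ for all tables and depths.

**Non-degeneracy at initialization.** Under both $P$ and $\tilde P_h$, the table of step $0$ is adapted. Its inputs are pairwise non-parallel. The proof of Lemma A6 therefore gives $\mathbb E[S_{l+1}\mid\mathcal F_l]\succeq cI$ for $l<\zeta$, with $c$ independent of $h$.

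Fix $J$ and apply Lemma A3 to the first $J$ layers, with $\lambda=\varsigma=\min_{l\le J}\lambda_l$. Together with Proposition A1(a), it gives, under either law,

$$\limsup_n\mathbb P\Big(\lambda_{\min}(G_L)\le\tfrac13\min_{l\le J}\lambda_l^2\Big)\le C/J .\tag{A16}$$

**Dynamics under $\tilde P_h$.** Under $P_D$, (A12) holds w.h.p., and the layers after $j_0$ change (2) by $O(\tau_{j_0,L})=o(1)$. By Proposition A1(b), the entries $G_L^{ab}$ and $\hat\Theta^{ab}$ thus depend only on the inputs of $a$ and $b$, up to $o_P(1)$. Conditional Gaussianity and (A9) give

$$X^{(t,i)}=X^{(0,i)}+o_P(1),\qquad\rho_t=(I-\eta\hat\Theta)^t\rho_0+o_P(1).\tag{A17}$$

By Lemma A5, these relations hold under $\tilde P_h$ as well.

**Separation.** The number $v\cdot\delta_L^a$ is the change of $f^a$ when all parameters except the readout are updated. By (A2), under $P_D$,

$$v\cdot\delta_L^a=-\eta\sum_{b\prec a}(\hat\Theta^{ab}-G_L^{ab})\rho^b+o_P(1).$$

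By (A10), we may replace $\delta_L^a$ by $\delta_{j_0}^a$. For $t<t'$, Proposition A1(b), (A17) and Lemma A5 now give, under $\tilde P_h$,

$$v\cdot\big(\delta_{j_0}^{(t',i)}-\delta_{j_0}^{(t,i)}\big)=-\eta\Big[\Theta_L\sum_{r=t}^{t'-1}\big(I-\eta(\Theta_L+Q_L)\big)^r\rho_0\Big]_i+o_P(1).$$

The diagonal of $\Theta_L$ is at least $1$, and the sum of powers dominates $2^{-T}I$. The main term is therefore a linear form in $\rho_0$ whose coefficient vector has norm at least $\eta2^{-T}$. This vector depends only on the table of step $0$.

Given that table and $(W,U,V)$, we have $\rho_0\sim\mathcal N(-Y,G_L)$. By (A16), the linear form is bounded away from zero in probability, uniformly in $h$. Since $|v|\le2\sqrt n$ w.h.p., so is $\mathrm{sep}(\Delta)$. Together with the first relation in (A17), this shows

$$\lim_{K\to\infty}\ \sup_h\ \limsup_n\tilde P_h(\mathcal B_K)=0 .$$

**Conclusion.** Proposition A2 transfers (A17) to $P$, which is the first claim. For the second, $\rho_0$ is tight and $\eta\|\hat\Theta\|\le1$ w.h.p. Moreover $\hat\Theta\succeq G_L$, whose least eigenvalue is bounded away from zero in probability by (A16). Hence $(I-\eta\hat\Theta)^t\rho_0$ vanishes in probability when $n\to\infty$ and then $t\to\infty$. ∎
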